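# On the Population Size Required by Evolution Strategies to Learn the Inverse Hessian, Exactly and Approximately

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the covariance matrix of the winners of static $(1,\lambda)$-selection about the optimum of a positive-definite quadratic, with dimension $n\ge2$ and a Hessian $\mathcal H$ of condition number at most $\kappa$. For independent Gaussian offspring, this matrix is known to become proportional to $\mathcal H^{-1}$ as $\lambda\to\infty$. We show that no limit is needed if the offspring may be dependent. We construct a joint law of $\lambda=O\big(n^6\ln^2(2\kappa)\,\kappa^{(n-1)/2}\big)$ standard Gaussian vectors whose winner, for every such Hessian, has covariance exactly proportional to $\mathcal H^{-1}$ and exactly the direction distribution of $\mathcal N(0,\mathcal H^{-1})$. Every joint law with the latter property has $\lambda\ge\kappa^{(n-1)/2}$.

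We then ask only that the covariance be proportional to $\mathcal H^{-1}$ within a factor $D$. For fixed $1<D\le\kappa$ and $n\to\infty$, the least population size over all unbiased joint laws is $(S(\kappa/D)+o(1))^{n/2}$, where $S$ is Specht's ratio. Independent uniform sampling in a ball attains this rate.

## 1 Introduction

Evolution Strategies (ESs) search a continuous landscape by sampling offspring around a parent and retaining the best of them. A long-held view is that the retained steps encode the inverse Hessian of the landscape [12].

Shir, Roslund and Yehudayoff [13] examined this view in a static model, where the parent sits at the optimum of a quadratic and the best of $\lambda$ independent standard Gaussian offspring is recorded. They proved that the winner's covariance commutes with the Hessian, and approximated it through a Weibull limit law. In their simulations, the covariance was not the inverse Hessian. Shir and Yehudayoff later proved that it becomes proportional to the inverse Hessian as $\lambda\to\infty$, first at the optimum [14] and then at an arbitrary parent [15]. They remarked that the populations required appear impractical. Convergence to the inverse Hessian is also known for certain adaptive algorithms [1, 5], which lie outside the static model.

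To our knowledge, it was not known whether a finite population can give the inverse relation exactly, or how much a better mutation operator could save. The question is natural, because practical ESs already use dependent offspring, as in mirrored and orthogonal sampling [3, 20].

This study addresses both points, for Hessians of condition number at most $\kappa$.

- **A finite population can learn the inverse Hessian exactly**, even if each offspring must be standard Gaussian (Theorem 1). The construction also gives the exact direction distribution, and for that task its size is optimal up to a factor $O(n^6\ln^2(2\kappa))$ (Theorem 2).
- **No unbiased mutation operator avoids exponential populations.** This holds for any fixed worst-case accuracy better than the trivial factor $\kappa$. For every fixed factor $1<D\le\kappa$ we determine the base of the exponential (Theorems 3 and 4).

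Several ideas come from elsewhere. Exact sampling by minimizing over a Poisson process underlies the Poisson functional representation of Li and El Gamal [8]. In that literature, the cost of exact sampling is governed by a maximal density ratio, and that of approximate sampling by a relative entropy [4, 18]. Our two thresholds reflect the same distinction. There, however, the selection rule may be designed, and the exact algorithms examine an unbounded number of candidates. Here the rule is prescribed and the population has a fixed size. To bound that size, we use a short inclusion–exclusion formula of the kind introduced by Naiman and Wynn [10, 11]; see also [6].

Section 2 states the model and treats independent offspring. Section 3 gives the exact constructions and their lower bound. Section 4 determines the rate for approximate learning, and Section 5 discusses what remains open.

## 2 Statistical Learning with Dependent Offspring

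Our *research question* is the following:

> If the joint law of the offspring may be chosen freely, knowing only the dimension and a bound on the condition number, how many offspring are needed for the winners' covariance to be proportional to the inverse Hessian?

### 2.1 The Model

Let $n\ge2$ and $\kappa>1$. The objective function is $J(x)=x^T\mathcal Hx$, and the parent is at the origin. Selection is unaffected by scaling $\mathcal H$, so we work with the class
$$\mathbb H_\kappa=\{\mathcal H\succ0:\ \det\mathcal H=1,\ \operatorname{cond}\mathcal H\le\kappa\}.$$
The eigenvalues $\Delta_i$ of such a matrix lie in $[1/\kappa,\kappa]$.

A **scheme** is a joint law of nonzero vectors $x_1,\dots,x_\lambda\in\mathbb R^n$ that does not depend on $\mathcal H$. We require that $r=\min_i|x_i|$ have a finite second moment. We also require the scheme to be *unbiased*, meaning invariant under negating all offspring together. A scheme is **Gaussian** if each $x_i$ has law $\mathcal N(0,\mathbf I)$.

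The *winner* $y$ is the offspring minimizing $J$, with ties broken by index. Comparison with the shortest offspring gives
$$r^2\le|y|^2\le\kappa r^2. \tag{1}$$
The winner has mean zero, and its covariance is $\mathcal C=\mathbb E\,yy^T$. This is the matrix obtained by accumulating winners over many independent iterations.

Let $\sigma$ be the uniform probability measure on the unit sphere. By polar integration, for $G\succ0$ the direction of $\mathcal N(0,G^{-1})$ has the $\sigma$-density
$$(\det G)^{1/2}\,(\theta^TG\theta)^{-n/2}. \tag{2}$$
A scheme is **exact** on $\mathbb H_\kappa$ if there is $\alpha>0$ such that, for every $\mathcal H\in\mathbb H_\kappa$:

- **(E1)** $\mathcal C=\alpha\mathcal H^{-1}$;
- **(E2)** $y/|y|$ is distributed as the direction of $\mathcal N(0,\mathcal H^{-1})$.

The **distortion** of a scheme at $\mathcal H$ is $\operatorname{cond}(\mathcal H^{1/2}\mathcal C\mathcal H^{1/2})$, taken to be infinite if $\mathcal C$ is singular. Distortion $1$ means that $\mathcal C$ is proportional to $\mathcal H^{-1}$. The uninformative matrix $\mathcal C=\mathbf I$ has distortion $\operatorname{cond}\mathcal H$.

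Throughout, $\nu$ is Lebesgue measure, normalized so that the ball $B(v)=\{x:|x|^n\le v\}$ has measure $v$. We write $y(Z)$ for the minimizer of $J$ over a set $Z$, and put
$$q=\kappa^{(n-1)/2}.$$

### 2.2 Independent Offspring

If the offspring are independent with density $g(|x|^2)$, the winner has density
$$f(J(x))\,g(|x|^2),\qquad f(t)=\lambda\Pr\{J(x_1)>t\}^{\lambda-1}. \tag{3}$$

**Lemma 1.** *If $g$ is nonincreasing, the distortion equals $\operatorname{cond}\mathcal H/\operatorname{cond}\mathcal C$. For independent standard Gaussian offspring, it exceeds $1$ for every finite $\lambda$ unless $\mathcal H=\mathbf I$.*

*Proof.* Work in an eigenbasis of $\mathcal H$. Changing signs of coordinates shows that $\mathcal C$ is diagonal, as in [13]. Suppose $\Delta_i\le\Delta_j$, and let $x'$ be $x$ with coordinates $i$ and $j$ exchanged. Then $J(x)-J(x')=(\Delta_i-\Delta_j)(x_i^2-x_j^2)$. Since $f$ is nonincreasing,
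$$2(\mathcal C_{ii}-\mathcal C_{jj})=\int(x_i^2-x_j^2)\big[f(J(x))-f(J(x'))\big]g(|x|^2)\,dx\ge0.$$

The vector $\mathcal H^{1/2}y$ has density $g(u^T\mathcal H^{-1}u)f(|u|^2)$. The same argument therefore gives $\Delta_i\mathcal C_{ii}\le\Delta_j\mathcal C_{jj}$. The two orderings yield the formula for the distortion.

In the Gaussian case, $f>0$ and $g$ is strictly decreasing. The second inequality is then strict whenever $\Delta_i<\Delta_j$. ∎

Thus the limit in [14] cannot be removed while the offspring remain independent Gaussians.

## 3 Exact Covariance Construction

### 3.1 A First Example: Random Lattices

Without the requirement of Gaussian marginals, there is a short construction.

**Proposition 1.** *There is a scheme with $\lambda=\lfloor(3^nq-1)/2\rfloor$ that is exact on $\mathbb H_\kappa$.*

*Proof.* The lattices of covolume one carry an $SL_n(\mathbb R)$-invariant probability measure [16]. Draw $L$ from it. Let $W$ be the set of vectors that minimize $J$ over $L\setminus\{0\}$ for some $\mathcal H\in\mathbb H_\kappa$. By (1), $W$ is finite.

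Take a longest $v\in W$ and a Hessian for which it is a minimizer. The ellipsoid $E=\{J<J(v)\}$ contains no nonzero lattice point. Its longest semi-axis $a$ satisfies $a\ge|v|$, and $\nu(E)\ge a^n/q$. The sets $x+E/2$, for $x\in W\cup\{0\}$, are disjoint and lie in the ball of radius $3a/2$. Hence $\#W+1\le3^nq$.

Form the population by taking one vector, with a random sign, from each pair $\pm x$ in $W$. Repeat vectors if necessary.

The shortest nonzero vector of $L$ is almost surely unique up to sign. Call it $\xi$, with a random sign. It is isotropic, and it is bounded by Minkowski's theorem [9]. Since $\mathcal H^{1/2}L$ has the law of $L$, the winner has the law of $\mathcal H^{-1/2}\xi$. This gives (E1) and (E2). ∎

For $n=\kappa=3$, forty offspring suffice. This covers the test matrix (H-1) of [13], whose condition number is about $2.6$.

We next replace $3^n$ by a polynomial in $n$ and $\ln(2\kappa)$, and make the marginals Gaussian.

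### 3.2 Two Auxiliary Lemmas

The first lemma completes a random set to a Gaussian population by adding offspring that do not change the winner.

**Lemma 2.** *Let $X$ be a random nonempty subset of $\{0<|x|\le1\}$ with an orthogonally invariant law, such that $y(X)$ is almost surely unique for each $\mathcal H$. Suppose that $\#X<\lambda$ almost surely and*
$$\mathbb E\sum_{x\in X}|x|^{-n}\le\lambda.$$
*Then there is a Gaussian scheme with $\lambda$ offspring whose winner is $R\,y(X)$, where $R\sim\chi_n$ is independent of $X$.*

*Proof.* Let $f_0(u)\propto u^{n-1}e^{-u^2/2}$ be the density of $R$. For $t\le1$, the density of $tR$ satisfies $f_0(u/t)/t\le t^{-n}f_0(u)$. Hence
$$f_1(u):=\mathbb E\sum_{x\in X}\frac{f_0(u/|x|)}{|x|}\le\lambda f_0(u).$$
With $m=\mathbb E\#X$, the function $f_2=(\lambda f_0-f_1)/(\lambda-m)$ is therefore a probability density.

Since $tR\le R$, we have $\int_0^uf_1\ge m\int_0^uf_0$, and so $\int_0^uf_2\le\int_0^uf_0$. The quantile coupling gives a variable $R'\ge R$ with density $f_2$. Take $(R,R')$ independent of $X$.

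Choose $v\in X$ uniformly. The population consists of the points $Rx$, $x\in X$, and $\lambda-\#X$ copies of $R'v/|v|$, in uniformly random order. Each added vector is $Rv$ multiplied by a factor of at least one, so the winner is $R\,y(X)$.

The joint law is orthogonally invariant. The norm of each offspring has density $(f_1+(\lambda-m)f_2)/\lambda=f_0$, so each offspring is standard Gaussian. ∎

The second lemma writes selection from a large set as a signed combination of selections from small sets. It is a version of the half-space formula of Naiman and Wynn [11], and we include a proof. Put
$$d=\frac{n(n+1)}2+1,\qquad\text{so that}\quad 4\le d\le n^2.$$

**Lemma 3.** *Let $A\subset\mathbb R^n$ be a finite nonempty set of points with distinct norms. There are integers $c_A(Y)$, indexed by the subsets $Y\subseteq A$ with $1\le\#Y\le d$, such that $|c_A(Y)|\le(\#A)^d$ and*
$$\delta_{y(A)}=\sum_Yc_A(Y)\,\delta_{y(Y)}$$
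*for every $\mathcal H$ for which $J$ is injective on $A$. The coefficients do not depend on $\mathcal H$ and can be chosen measurably in $A$.*

*Proof.* Identify $x\in A$ with the symmetric matrix $xx^T$. Triangulate the convex hull of these matrices without adding vertices. For measurability, order the points by norm and use the first valid triangulation in a fixed enumeration. Each simplex has at most $d$ vertices, so there are at most $(\#A)^d$ simplices $T$ of all dimensions.

The relative interiors of the simplices partition the hull. Hence
$$\mathbf 1_{\operatorname{conv}A}=\sum_T\ \sum_{\emptyset\ne Y\subseteq T}(-1)^{\#T-\#Y}\,\mathbf 1_{\operatorname{conv}Y}.$$
Set $c_A(Y)=\sum_{T\supseteq Y}(-1)^{\#T-\#Y}$.

The Euler characteristic is a linear functional on the span of indicators of compact convex sets, equal to $1$ on each nonempty such set [2, §I.7]. Multiply the last identity by the indicator of the half-space $\{M:\operatorname{tr}(\mathcal HM)\le t\}$ and apply this functional. We obtain
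$$\mathbf 1\{\min\nolimits_AJ\le t\}=\sum_Yc_A(Y)\,\mathbf 1\{\min\nolimits_YJ\le t\}.$$
Comparing the jumps at $t=J(x)$, for $x\in A$, proves the claim. ∎

### 3.3 The Gaussian Construction

Let $\Pi$ be a Poisson process with intensity $\nu$. Its shortest point $\xi$ is isotropic, and $|\xi|^n$ is exponential with mean one. The map $\mathcal H^{1/2}$ preserves $\nu$, so $y(\Pi)$ has the law of $\mathcal H^{-1/2}\xi$. The infinite population $\Pi$ thus satisfies (E1) and (E2). Its winning value has precisely the Weibull law that appears as a limit in [13].

Simply truncating $\Pi$ leaves an error. We express that error as a signed measure on small populations, move it to a scale at which small populations are common, and absorb it there. We use the multivariate Mecke formula [7, Theorem 4.4]: for nonnegative measurable $\Phi$,
$$\mathbb E\sum_{Y\subset\Pi,\ \#Y=k}\Phi(Y,\Pi)=\int\mathbb E\,\Phi(Y,\Pi\cup Y)\,\mu_k(dY),\qquad\mu_k=\frac{\nu^{\otimes k}}{k!}. \tag{4}$$

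**Theorem 1.** *For $n\ge2$, $\kappa>1$ and every integer*
$$\lambda\ge24^3\,n^6\ln^2(2\kappa)\,\kappa^{(n-1)/2},$$
*there is a Gaussian scheme with $\lambda$ offspring that is exact on $\mathbb H_\kappa$.*

*Proof.* Put $K=24n^3\ln(2\kappa)$ and $V=6Kq$. The hypothesis then reads $\lambda\ge4KV$.

For a nonempty locally finite set $Z\not\ni0$, let $r(Z)$ be its least norm, and let
$$A(Z)=\{x\in Z:|x|\le\sqrt\kappa\,r(Z)\}.$$
By (1), $A(Z)$ contains the winner for every $\mathcal H\in\mathbb H_\kappa$.

**Step 1: truncation.** For a unit vector $u$, define
$$J_u(x)=\kappa|x|^2-(\kappa-1)\langle x,u\rangle^2,\qquad E_u=\{J_u<V^{2/n}\}.$$
Then $\nu(E_u)=V/q=6K$. Call $Z$ *good* if:

- (G1) $r(Z)^n\ge e^{-K}$;
- (G2) $Z$ meets every $E_u$;
- (G3) $Z$ has at most $4V$ points in $B(V)$.

If $\Delta$ is the least eigenvalue of $\mathcal H$, with unit eigenvector $u$, then $\Delta|x|^2\le J(x)\le\Delta J_u(x)$. So (G2) forces the winner into $B(V)$. For good $Z$, the set $X(Z)=A(Z)\cap B(V)$ therefore has the same winner as $Z$.

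Let $F$ be the event that $\Pi$ violates (G2) or has more than $3V$ points in $B(V)$. Outside $F$, the set $\Pi\cup Y$ satisfies (G2) and (G3) whenever $\#Y\le d$. We claim that
$$\Pr(F)\le2e^{-K}. \tag{5}$$

Take a $1/(\kappa n)$-net of the sphere with at most $(3\kappa n)^n$ points. If $|u-u'|\le1/(\kappa n)$, then $J_u\le(1+2/n)J_{u'}$. Hence $E_u$ contains $(1+2/n)^{-1/2}E_{u'}$, whose measure is at least $6K/e\ge2K$. So (G2) fails with probability at most $(3\kappa n)^ne^{-2K}\le e^{-K}$. The count exceeds $3V$ with probability at most $e^{(e-1)V-3V}\le e^{-K}$. This proves (5).

**Step 2: a signed representation.** Define two measures on finite sets,
$$\mathsf G=\mathbb E\big[\mathbf 1\{\Pi\text{ good}\}\,\delta_{X(\Pi)}\big],\qquad
\mathsf M=\mathbb E\Big[\mathbf 1\{\Pi\text{ not good}\}\sum_Yc_{A(\Pi)}(Y)\,\delta_Y\Big].$$
Neither depends on $\mathcal H$.

Call a measurable $\varphi$ a *test function* if it is bounded on the sphere and positively homogeneous of degree $0$ or $2$. For each $\mathcal H\in\mathbb H_\kappa$, the function $J$ is almost surely injective on $\Pi$. Lemma 3 therefore gives
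$$\int\varphi(y(Y))\,(\mathsf G+\mathsf M)(dY)=\mathbb E\,\varphi(y(\Pi)). \tag{6}$$
Absolute convergence follows from (7) below, which also holds with $|c_A|$ in place of $c_A$.

Call $Y$ *admissible* if $1\le\#Y\le d$ and its largest norm is at most $\sqrt\kappa$ times its least norm. The measure $\mathsf M$ is carried by admissible sets. By (4), its $\mu_k$-density on $k$-point sets is
$$\rho(Y)=\mathbb E\big[\mathbf 1\{\Pi\cup Y\text{ not good},\ Y\subseteq A(\Pi\cup Y)\}\,c_{A(\Pi\cup Y)}(Y)\big].$$

Define the *size* of $Y$ by $z=z(Y)=\kappa\max_{x\in Y}|x|^2$, and put $v=z^{n/2}$. The inclusion $Y\subseteq A(\Pi\cup Y)$ implies $r(\Pi\cup Y)^n\ge v/\kappa^n$. Three facts bound the expectation.

- The inclusion requires $\Pi$ to avoid the interior of $B(v/\kappa^n)$, which has probability $e^{-v/\kappa^n}$.
- If $v\ge\kappa^ne^{-K}$, the inclusion implies (G1). Then $\Pi\cup Y$ can fail to be good only on $F$.
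- Since $A(\Pi\cup Y)\subseteq B(v)$, the coefficient has absolute value at most $(d+N)^d$, where $N=\#(\Pi\cap B(v))$.

The identity $\mathbb EN^j=v\,\mathbb E(N+1)^{j-1}$ gives $\|N\|_j\le v+j$ by induction. Hölder's inequality with three equal exponents now yields
$$|\rho(Y)|\le p(v)^{1/3}\,e^{-v/(3\kappa^n)}\,(4d+v)^d, \tag{7}$$
where $p(v)=1$ for $v<\kappa^ne^{-K}$ and $p(v)=2e^{-K}$ otherwise.

**Step 3: changing the scale.** For $w\in[\frac12,1]$, let $Y^w=\sqrt{w/z}\;Y$ be the dilate of $Y$ of size $w$. Put
$$g_z(w)=2+96\big(z-\tfrac34\big)\big(w-\tfrac34\big).$$
Direct integration and the inequality $z\le1+v$ give
$$\int_{1/2}^1g_z(w)\,dw=1,\qquad\int_{1/2}^1w\,g_z(w)\,dw=z,\qquad|g_z(w)|\le24(2+v).$$
Define
$$\mathsf M'=\int\!\!\int_{1/2}^1\delta_{Y^w}\,g_{z(Y)}(w)\,dw\,\mathsf M(dY).$$
Selection commutes with dilation. By the two integral identities, (6) remains true for all test functions when $\mathsf M$ is replaced by $\mathsf M'$.

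The measure $\mathsf M'$ is carried by admissible sets with size in $[\frac12,1]$. By homogeneity, $\mu_k$ is the product of $z^{nk/2-1}dz$ and a finite measure on sets of size one. Thus the density of $\mathsf M'$ at a $k$-point set $Y$ of size $w$ is
$$\rho'(Y)=w^{1-nk/2}\int_0^\infty g_z(w)\,\rho\big(\sqrt{z/w}\,Y\big)\,z^{nk/2-1}\,dz.$$
We have $z^{nk/2-1}dz=\frac2nv^{k-1}dv$ and $(2+v)v^{k-1}\le(4d+v)^d$. By (7),
$$|\rho'(Y)|\le24\cdot2^{nd/2}\int_0^\infty p(v)^{1/3}e^{-v/(3\kappa^n)}(4d+v)^{2d}\,dv.$$

The range $v<\kappa^ne^{-K}\le1$ contributes at most $\kappa^ne^{-K}(5d)^{2d}$ to the integral. A standard exponential variable has $L^{2d}$-norm at most $2d$, so the remaining range contributes at most
$$(2e^{-K})^{1/3}\cdot3\kappa^n\,(4d+6d\kappa^n)^{2d}.$$
The integral is thus at most $5\kappa^n(10d\kappa^n)^{2d}e^{-K/3}$.

Write $\Theta=(2\kappa)^n\ge4$. Then $360\le\Theta^5$, $10d\kappa^n\le\Theta^3$ and $e^{K/3}=\Theta^{8n^2}$. Since $4\le d\le n^2$,
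$$3|\rho'(Y)|\le\Theta^{5+d/2+1+6d}\,e^{-K/3}\le\Theta^{8d-8n^2}\le1. \tag{8}$$

**Step 4: positivity.** Let $Y$ be admissible with size in $[\frac12,1]$. Then $r(Y)^n\ge2^{-n/2}\kappa^{-n}\ge e^{-K}$ and $\sqrt\kappa\,r(Y)\le1$.

Suppose that $\Pi$ misses $B(1)$ and that $F$ does not occur. Then $\Pi\cup Y$ is good and $X(\Pi\cup Y)=Y$. By (4) and (5), the density of $\mathsf G$ at $Y$ is therefore at least $e^{-1}-2e^{-K}\ge\frac13$.

Together with (8), this shows that $|\mathsf M'|\le\mathsf G$. Hence $\mathsf Q=\mathsf G+\mathsf M'$ satisfies
$$0\le\mathsf Q\le2\mathsf G.$$
The test function $\varphi=1$ shows that $\mathsf Q$ is a probability measure. The other test functions show that the winner of $X\sim\mathsf Q$ has the same second moments and direction distribution as $y(\Pi)$, for every $\mathcal H\in\mathbb H_\kappa$.

**Step 5: Gaussian marginals.** Because $\mathsf Q\le2\mathsf G$, the set $X$ has an almost surely unique winner and at most $4V<\lambda$ points. All of them satisfy $e^{-K}\le|x|^n\le V$. Moreover,
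$$\mathbb E\sum_{x\in X}\frac V{|x|^n}\le2V\int_{e^{-K}}^V\frac{dv}v=2V(K+\ln V)\le4KV\le\lambda.$$

Scale $X$ by $V^{-1/n}$ and apply an independent, uniformly random orthogonal map. This preserves (E1) and (E2), since $\mathbb H_\kappa$ is invariant under orthogonal conjugation. Lemma 2 now supplies a Gaussian scheme. Its independent factor $R$ changes only the constant $\alpha$. ∎

### 3.4 Optimality

**Theorem 2.** *Every scheme that satisfies (E2) on $\mathbb H_\kappa$, Gaussian or not, has $\lambda\ge\kappa^{(n-1)/2}$.*

*Proof.* For a unit vector $u$, take the Hessian with eigenvalue $\kappa^{-(n-1)/n}$ along $u$ and $\kappa^{1/n}$ on $u^\perp$. By (2), the winner's direction has a continuous density whose value at $u$ is $q$.

Let $U$ be the cap about $u$ with $\sigma(U)=\varepsilon$. The winner is one of the offspring, so as $\varepsilon\to0$,
$$(q-o(1))\,\varepsilon=\Pr\{y/|y|\in U\}\le\sum_i\Pr\{x_i/|x_i|\in U\}.$$
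The left side does not depend on $u$. The average of the right side over $u$ is $\lambda\varepsilon$. ∎

## 4 Approximate Learning

We now drop (E2) and allow distortion. For $\tau\ge1$, define
$$S_n(\tau)=\max_{1\le k<n}\frac{1+(\tau-1)k/n}{\tau^{k/n}},\qquad
S(\tau)=\max_{0\le p\le1}\frac{1+(\tau-1)p}{\tau^p}.$$
The function $S$ is Specht's ratio [17]. It is continuous, with $S(1)=1$ and
$$S(\tau)=\frac{(\tau-1)\,\tau^{1/(\tau-1)}}{e\ln\tau}>1\qquad(\tau>1).$$
Also, $S_n(\tau)\to S(\tau)$ as $n\to\infty$.

Specht's inequality states that, for $G\succ0$,
$$\operatorname{cond}G\le\tau\quad\Longrightarrow\quad\frac{\operatorname{tr}G}n\le S(\tau)\,(\det G)^{1/n}. \tag{9}$$
To see this, scale the eigenvalues to the form $\tau^{p_i}$ with $p_i\in[0,1]$, and use $\tau^{p_i}\le1+(\tau-1)p_i$.

### 4.1 A Lower Bound for All Schemes

**Theorem 3.** *Let $1\le D\le\kappa$. If a scheme has distortion at most $D$ throughout $\mathbb H_\kappa$, then*
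$$\lambda\ge\frac{S_n(\kappa/D)^{n/2}}{3n\kappa^2}.$$
*If the scheme is Gaussian, then $\lambda\ge S_n(\kappa/D)^{n/2}$.*

*Proof.* Put $\tau=\kappa/D$, let $k$ attain $S_n(\tau)$, and put $a=1+(\tau-1)k/n$. For an orthogonal projection $P$ of rank $k$, take $\mathcal H\propto P+\kappa(\mathbf I-P)$. By hypothesis, $\beta\mathcal H^{-1}\preceq\mathcal C\preceq D\beta\mathcal H^{-1}$ for some $\beta>0$. Hence
$$c_1\ge\tau c_2,\qquad\text{where}\quad c_1=\frac{\operatorname{tr}(P\mathcal C)}k,\quad c_2=\frac{\operatorname{tr}((\mathbf I-P)\mathcal C)}{n-k}. \tag{10}$$

*Gaussian schemes.* We use the standard exponential-moment bound for a selected sample. With $G=(\mathbf I-\mathcal C^{-1})/2$, Jensen's inequality gives
$$e^{(\operatorname{tr}\mathcal C-n)/2}\le\mathbb E\,e^{y^TGy}\le\sum_i\mathbb E\,e^{x_i^TGx_i}=\lambda(\det\mathcal C)^{1/2}.$$
Hadamard's inequality and the arithmetic–geometric mean inequality give $\det\mathcal C\le c_1^kc_2^{n-k}$. Using $e^{s-1}\ge s$ and writing $t=c_1/c_2$, we obtain
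$$\lambda^{2/n}\ge\frac{\operatorname{tr}\mathcal C/n}{(\det\mathcal C)^{1/n}}\ge\frac{1+(t-1)k/n}{t^{k/n}}.$$
The right side increases in $t\ge1$, and $t\ge\tau$ by (10).

*Arbitrary schemes.* Put $b=k\tau/(na)$ and $\eta=1/(\kappa n)$. Inequality (10) says that, for every $P$,
$$\mathbb E\big[|Py|^2-b|y|^2\big]\ge0. \tag{11}$$
Now choose $P$ uniformly at random, independently of the population. For a fixed unit vector $\theta$, let $\pi_0=\Pr\{|P\theta|^2>b-\eta\}$.

To bound $\pi_0$, we may instead fix $P$ and draw $\theta$ from $\sigma$. With $G=P/\tau+\mathbf I-P$, the event implies
$$\theta^TG\theta\le1-\Big(1-\frac1\tau\Big)b+\eta=\frac1a+\eta\le\frac{1+1/n}a.$$
By (2), $(\theta^TG\theta)^{-n/2}$ has mean $\tau^{k/2}$. Markov's inequality gives $\pi_0\le\sqrt e\,S_n(\tau)^{-n/2}$.

Given the population, the event that some offspring has $|Px_i|^2>(b-\eta)|x_i|^2$ has probability at most $\lambda\pi_0$. By (1), the integrand of (11) is at most $\kappa r^2$ on this event and at most $-\eta r^2$ off it. Averaging (11) over $P$ yields
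$$0\le\big[(\kappa+\eta)\lambda\pi_0-\eta\big]\,\mathbb Er^2.$$
So $\lambda\pi_0\ge1/(n\kappa^2+1)$. Since $\sqrt e\,(n\kappa^2+1)\le3n\kappa^2$, the bound follows. ∎

Taking $k=1$ shows that a Gaussian scheme satisfying (E1) alone needs $\lambda\ge n^{-n/2}\kappa^{(n-1)/2}$. In fixed dimension, the power of $\kappa$ in Theorem 1 is therefore optimal even without (E2).

For a numerical instance, let $n=\kappa=100$ and $D=2$. The choice $k=24$ shows that every Gaussian scheme needs more than $10^{34}$ offspring.

### 4.2 Attaining the Bound

We use Lévy's concentration inequality [19, §5.1] in the following form. There is an absolute constant $c>0$ such that, for symmetric $G$ and $t>0$,
$$\sigma\big\{|\theta^TG\theta-\operatorname{tr}G/n|>t\big\}\le2e^{-cnt^2/\|G\|^2}. \tag{12}$$

**Theorem 4.** *Fix $1<D\le\kappa$ and $s>S(\kappa/D)$. For all sufficiently large $n$, a population of $\lambda=\lceil s^{n/2}\rceil$ independent uniform points in a centered ball has distortion at most $D$ throughout $\mathbb H_\kappa$. So does some Gaussian scheme of the same size.*

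*Proof.* By scaling, take the ball to be $B(\lambda)$. Its squared radius lies in $[s,2s]$, so $J(y)\le2\kappa s$. A subset of the ball with measure $v$ is missed by all offspring with probability at most $e^{-v}$.

Fix $\eta\in(0,1]$ with $S(\kappa/D)\le s-2\eta$. Let $\varepsilon>0$ be small enough that $(1+\varepsilon)(s-\eta+\varepsilon)\le s$. All $o(1)$ terms below are uniform over $\mathbb H_\kappa$. We first establish three estimates.

**(a)** *We have $n(\det\mathcal C)^{1/n}\ge1-o(1)$, and $\mathcal C\succeq\mathbf I/(2\kappa n)$ for large $n$.*

By (3), the $\nu$-density of $y$ has the form $f(J(x))\mathbf 1_{B(\lambda)}(x)$ with $f\le1$. The differential entropy of $y$ is thus at least $\ln\omega_n$, where $\omega_n$ is the Lebesgue volume of the unit ball. It is at most the Gaussian value $\frac12\ln\det(2\pi e\,\mathcal C)$. The first claim follows from $\omega_n^{2/n}\sim2\pi e/n$. The second follows because Lemma 1 gives $\operatorname{cond}\mathcal C\le\kappa$.

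**(b)** *If $0\prec\Sigma\preceq\kappa\mathbf I$, $\det\Sigma\ge1$ and $\operatorname{tr}\Sigma/n\le s-\eta$, then $\mathbb EJ(y)\le\operatorname{tr}(\mathcal H\Sigma)/n+o(1)$, uniformly in $\Sigma$.*

The ellipsoid $\sqrt{1+\varepsilon}\,\Sigma^{1/2}B(1)$ has measure at least $(1+\varepsilon)^{n/2}$. By (12), for large $n$ at least half of it satisfies both
$$|x|^2\le s\qquad\text{and}\qquad J(x)\le(1+\varepsilon)\big(\operatorname{tr}(\mathcal H\Sigma)/n+\varepsilon\big).$$
Some offspring falls in that part with probability $1-o(1)$. The claim follows because $J(y)$ is bounded and $\varepsilon$ may be arbitrarily small.

**(c)** *If $\operatorname{tr}\mathcal H^{-1}/n\le s-\eta$, the distortion is $1+o(1)$.*

Let $\Omega=\{\theta:(1+\varepsilon)\theta^T\mathcal H^{-1}\theta\le s\}$. By (12), $\sigma(\Omega^c)$ is exponentially small in $n$.

The vector $\tilde y=\mathcal H^{1/2}y$ has $\nu$-density at most $f(|u|^2)$. Equality holds on the set $\{|u|^2\le1+\varepsilon,\ u/|u|\in\Omega\}$, which lies in $\mathcal H^{1/2}B(\lambda)$. This set has measure at least $(1+\varepsilon)^{n/2}/2$, so $\Pr\{|\tilde y|^2>1+\varepsilon\}=o(1/n)$.

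Put $m=\int_{|u|^2\le1+\varepsilon}|u|^2f(|u|^2)\,\nu(du)$. For every unit vector $w$, polar integration gives
$$m\Big(\frac1n-\sigma(\Omega^c)\Big)\le\mathbb E\langle\tilde y,w\rangle^2\le\frac mn+o(1/n).$$
By (a), the middle term is at least $1/(2\kappa^2n)$. It therefore equals $(1+o(1))m/n$, uniformly in $w$. This proves (c).

**The uniform scheme.** Suppose that the distortion exceeds $D$ for some $\mathcal H\in\mathbb H_\kappa$ in arbitrarily large dimensions. By Lemma 1, $\operatorname{cond}\mathcal C<\kappa/D$. By (9), the matrix $\Sigma_0=\mathcal C/(\det\mathcal C)^{1/n}$ then satisfies $\operatorname{tr}\Sigma_0/n\le s-2\eta$.

Put $t=\eta/\kappa$ and $\Sigma=(1-t)\Sigma_0+t\mathcal H^{-1}$. Then $\Sigma\preceq\kappa\mathbf I$ and $\operatorname{tr}\Sigma/n\le s-\eta$. Concavity of $\ln\det$ gives $\det\Sigma\ge1$. With $h=\operatorname{tr}(\mathcal H\Sigma_0)/n\in[1,\kappa^2]$, estimates (a) and (b) give
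$$(1-o(1))\,h\le\operatorname{tr}(\mathcal H\mathcal C)=\mathbb EJ(y)\le(1-t)h+t+o(1).$$
Hence $h=1+o(1)$.

The eigenvalues $b_i$ of $\mathcal H^{1/2}\Sigma_0\mathcal H^{1/2}$ have product $1$ and mean $h$. So $\frac1n\sum_i(\sqrt{b_i}-1)^2\le h-1$, and the Cauchy–Schwarz inequality gives $\sum_i|b_i-1|=o(n)$. Consequently,
$$|\operatorname{tr}\Sigma_0-\operatorname{tr}\mathcal H^{-1}|\le\kappa\sum_i|b_i-1|=o(n).$$
For large $n$ this gives $\operatorname{tr}\mathcal H^{-1}/n\le s-\eta$. By (c), the distortion is $1+o(1)<D$, a contradiction.

**The Gaussian scheme.** By continuity, choose $D'\in(1,D)$ and $s'$ with $S(\kappa/D')<s'<s$. By the first part, $\ell=\lceil s'^{\,n/2}\rceil$ independent uniform points in $B(\ell)$ have distortion at most $D'$.

Condition on no point lying in $B(n^{-2})$. This removes an event of probability at most $n^{-2}$, and so changes $\mathcal C$ by $O(n^{-2})$ in operator norm. By (a), the distortion remains at most $D$ for large $n$.

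After scaling $B(\ell)$ to the unit ball, the resulting set $X$ satisfies
$$\mathbb E\sum_{x\in X}|x|^{-n}\le2\ell\ln(\ell n^2)<\lceil s^{n/2}\rceil$$
for large $n$. Lemma 2 turns it into a Gaussian scheme with the same distortion. ∎

Theorems 3 and 4 together determine the rate.

**Corollary 1.** *Let $\Lambda(n,\kappa,D)$ be the least size of a scheme with distortion at most $D$ throughout $\mathbb H_\kappa$. For fixed $1<D\le\kappa$,*
$$\boxed{\ \lim_{n\to\infty}\Lambda(n,\kappa,D)^{2/n}=S(\kappa/D).\ }$$
*The limit is the same if only Gaussian schemes are allowed, or if only independent, identically distributed offspring are allowed.*

## 5 Conclusion

For static selection at the optimum with a known bound on the condition number, the inverse relation between covariance and Hessian can hold exactly with finitely many standard Gaussian offspring. Independence is the only assumption on the offspring in [13] that has to be given up. Our Gaussian construction is an existence result and is not proposed as a practical sampler.

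The exponential cost, in contrast, applies to every scheme. For fixed $\kappa$, any scheme of subexponential size has worst-case distortion at least $\kappa-o(1)$, which is asymptotically no better than taking $\mathcal C=\mathbf I$. These lower bounds concern the winners' covariance itself. They do not restrict adaptive algorithms or nonlinear post-processing of that matrix.

One case remains open. If (E1) is required exactly but (E2) is not, then for fixed $\kappa$ our bounds place the least population size between $(S(\kappa)-o(1))^{n/2}$ and $(\kappa+o(1))^{n/2}$. For large $\kappa$, the two bases differ by a factor of about $e\ln\kappa$.
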